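# LoRA Fails Loudly Above a Sharp Rank Threshold (and Can Fail Silently Below It)

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Kim, and Ryu (2025) showed that under restricted strong convexity and smoothness, with condition number $\kappa$, a second-order stationary point of rank-$r$ LoRA is either the rank-$r_\star$ global minimizer or a spurious solution that "fails loudly." Their estimate, however, does not show that a spurious solution is any larger than the global minimizer. In this work, we determine when it is. Under the same assumptions, we compare the two spectra through one sharp inequality, valid for every concave nondecreasing function of the singular values. It implies that spurious solutions have larger nuclear norm than the global minimizer once $r>(\kappa-1)r_\star$, well before they disappear at $r>\kappa^2r_\star/4$. The threshold is optimal up to an additive constant: if $r_\star\le r<(\kappa-1)r_\star-9$, gradient flow from a small standard initialization can converge to a spurious minimum that is smaller than the global one. Finally, under a function-value form of restricted strong convexity, annealing the weight decay finds the global minimizer above the same threshold.

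## 1. Introduction

Low-rank adaptation (LoRA) (Hu et al., 2022) fine-tunes a frozen weight matrix through an update
$$X=AB^\top,\qquad A\in\mathbb R^{m\times r},\quad B\in\mathbb R^{n\times r},$$
starting from a random $A$ and $B=0$. The factorization can create spurious local minima even when the loss is strongly convex in $X$.

Kim et al. (2025) proposed an explanation of why training nevertheless succeeds: the global minimizer $X_\star$ lies near the initialization, and spurious solutions lie farther out. Let $r_\star=\operatorname{rank}X_\star$, and let $\kappa=\beta/\alpha$ be the ratio of the restricted smoothness and strong convexity constants. Their Theorem 1 excludes spurious second-order stationary points (SOSPs) when $\kappa<2$. Otherwise, it shows that a spurious $X_\square$ has rank $r$, that its singular values satisfy $\sigma_r\ge2\sigma_{r_\star}/\kappa$, and that
$$\|X_\square-X_\star\|_F^2\ \ge\ \frac{\sum_{i>r_\star}\sigma_i^2}{1-2\sigma_{r_\star}/(\kappa\sigma_r)} .$$
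This bounds the error of $X_\square$ by its own spectral tail. It leaves open whether $X_\square$ is closer to the initialization than $X_\star$.

**Contribution.** We prove a sharp comparison between $X_\square$ and $X_\star$ (Theorems 1 and 2). Under the assumptions of Kim et al., for $0<p\le1$, every spurious SOSP satisfies
$$\sum_i\sigma_i(X_\square)^p>\sum_i\sigma_i(X_\star)^p\qquad\text{whenever}\qquad \kappa<(r/r_\star)^{1/p}+(r/r_\star)^{1-1/p}.$$
The limit $p\to0$ expresses high rank, and $p=1$ expresses large magnitude. For $p=1$ and $\kappa>2$, the picture is as follows.

| LoRA rank | Spurious SOSPs |
|---|---|
| $r>\kappa^2r_\star/4$ | do not exist |
| $(\kappa-1)r_\star<r\le\kappa^2r_\star/4$ | have larger nuclear norm than $X_\star$ |
| $r_\star\le r<(\kappa-1)r_\star-9$ | can be smaller than $X_\star$ and attract training |

Thresholds of the kind in the first row are known. The other two rows are, to our knowledge, new. Theorems 3 and 4 show that the boundary between them also matters for training.

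### 1.1 Prior works

**Theory of LoRA.** Jang et al. (2024) study the landscape of linearized LoRA, and Kim et al. (2025) remove the linearization. B. Zhang et al. (2026) exclude spurious SOSPs at a rank quadratic in a restricted condition number.

**Low-rank optimization.** Suppose the restricted Hessian lies between $\alpha$ and $L$. Then $r>\frac14(L/\alpha-1)^2r_\star$ excludes spurious SOSPs. R. Y. Zhang (2021, 2022) proved this for symmetric factorizations. Ouyang et al. (2025) proved it, with matching examples, for asymmetric factorizations with weight decay. McRae and Zhang (2026) also cover zero weight decay and allow two separate smoothness constants. These results decide whether spurious points exist, whereas we determine how small they can be when they do. Bi and Lavaei (2020) and Ma and Sojoudi (2022) constrain spurious points near the ground truth, which does not order the two by size.

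**Continuation.** Decreasing a regularization parameter with warm starts is a classical idea (Mishra et al., 2013; Xiao and Zhang, 2013). Rank requirements with linear dependence on a condition number are known for thresholding and local search methods (Liu and Barber, 2018; Axiotis and Sviridenko, 2022). Theorem 4 concerns arbitrary descent to SOSPs of the LoRA objective and needs smoothness only along rank-two directions.

### 1.2 Notation and preliminaries

**Matrices.** We write $\sigma_i(X)$ for the singular values in decreasing order, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius, and nuclear norms. Let $S_p(X)=\sum_i\sigma_i(X)^p$. The compact SVD of $X$ is $U_X\Sigma_XV_X^\top$. We call $Z$ *normal to* $X$ if $X^\top Z=0$ and $ZX^\top=0$. Then
$$\partial\|X\|_*=\{U_XV_X^\top+Z:\ Z\text{ normal to }X,\ \|Z\|_2\le1\}.$$

**Losses.** Let $f:\mathbb R^{m\times n}\to[0,\infty)$ be the fine-tuning loss, assumed twice continuously differentiable, and put $G(X)=-\nabla f(X)$. For weight decay $\lambda\ge0$, define
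$$F_\lambda(X)=f(X)+\lambda\|X\|_*,\qquad g_\lambda(A,B)=f(AB^\top)+\tfrac\lambda2\big(\|A\|_F^2+\|B\|_F^2\big).$$
Since $\|A\|_F^2+\|B\|_F^2\ge2\|AB^\top\|_*$, we have $g_\lambda(A,B)\ge F_\lambda(AB^\top)$.

**Second-order stationary points.** An SOSP of $g_\lambda$ has zero gradient and positive semidefinite Hessian. It is *spurious* if $AB^\top$ does not minimize $F_\lambda$.

## 2. Main assumptions

### 2.1 Existence of a low-rank minimizer

We assume that $F_\lambda$ has a global minimizer $X_\star$ of rank $r_\star$, with $1\le r_\star\le r\le\min(m,n)$. Optimality gives $G(X_\star)\in\lambda\,\partial\|X_\star\|_*$. Fix $D\in(0,\infty]$ and write
$$\rho=r/r_\star,\qquad\Delta=X-X_\star,\qquad\mathcal N=\{X:\operatorname{rank}X\le r,\ \|\Delta\|_F\le D\}.$$

### 2.2 Restricted strong convexity and smoothness

Let $\alpha,\beta>0$ and $\kappa=\beta/\alpha$. The conditions of Kim et al. require, for all $X\in\mathcal N$,
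$$\langle\nabla f(X)-\nabla f(X_\star),\Delta\rangle\ge\alpha\|\Delta\|_F^2,\tag{RSC}$$
$$\nabla^2f(X)[E,E]\le\beta\|E\|_F^2\quad\text{for }E=UX+XV,\tag{RSM}$$
where $U,V$ are any square rank-one matrices of unit Frobenius norm.

To obtain sharp results in the setting of the later works as well, we add an optional parameter $L\in[\alpha,\infty]$. Let $\mathcal P$ be the orthogonal projection onto the matrices with columns in $\operatorname{col}X+\operatorname{col}X_\star$ and rows in $\operatorname{row}X+\operatorname{row}X_\star$. With $\Gamma=\mathcal P(\nabla f(X)-\nabla f(X_\star))$, the condition is
$$\langle\Gamma-\alpha\Delta,\ \Delta-\Gamma/L\rangle\ge0\quad\text{for all }X\in\mathcal N.\tag{RSC$_L$}$$

**For $L=\infty$, this is exactly (RSC).** For finite $L$, suppose $\alpha\|E\|_F^2\le\nabla^2f(Y)[E,E]\le L\|E\|_F^2$ for all $Y,E$ of rank at most $r+r_\star$, as in Ouyang et al. (2025). Then $\Gamma=\mathcal H\Delta$, where $\mathcal H$ is the Hessian averaged over $[X_\star,X]$ and compressed to the range of $\mathcal P$. Its eigenvalues lie in $[\alpha,L]$, so (RSC$_L$) holds. Moreover, (RSM) holds with $\beta=L$.

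## 3. Spurious local minima of LoRA

Section 3.1 states the main result, and Section 3.2 extends it to multiple matrices. Section 3.3 shows that it is sharp, and Section 3.4 turns to training. Full proofs are in Appendix A.

### 3.1 How loudly LoRA fails

Define
$$\omega=\frac12\Big(\frac\beta\alpha-\frac\beta L\Big),\qquad c=\frac\beta L+\omega+\sqrt{\omega^2-\rho}\quad(\text{when }\rho\le\omega^2).$$
Note that $\sqrt\rho\le c<\kappa$.

**Theorem 1.** *Let $\lambda\ge0$, and assume (RSC$_L$) and (RSM). Every SOSP $(A,B)$ of $g_\lambda$ with $X_\square=AB^\top\in\mathcal N$ satisfies the following.*

1. *If $r>\omega^2r_\star$ (special regime), then $X_\square=X_\star$.*
2. *If $r\le\omega^2r_\star$ (generic regime), one of the following holds.*

   *(i) $X_\square=X_\star$.*

   *(ii) $X_\square$ is spurious and has rank $r$. Its smallest nonzero singular value $\sigma=\sigma_r(X_\square)$ satisfies*
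   $$\sigma\ge\sigma_{r_\star}(X_\star)/c.\tag{1}$$
   *Moreover, for every concave nondecreasing $\varphi:[0,\infty)\to\mathbb R$ with $\varphi(0)=0$,*
   $$\sum_i\varphi(\sigma_i(X_\square))-\sum_i\varphi(\sigma_i(X_\star))\ \ge\ r\,\varphi(\sigma)-r_\star\,\varphi(c\,\sigma).\tag{2}$$

Taking $\varphi(t)=t^p$ in (2) and then applying (1) gives a margin that does not depend on $X_\square$.

**Corollary 1.** *In the generic regime, let $0<p\le1$ and $r>c^pr_\star$. Every spurious SOSP with product in $\mathcal N$ satisfies*
$$S_p(X_\square)\ \ge\ S_p(X_\star)+\Big(\frac r{c^p}-r_\star\Big)\sigma_{r_\star}(X_\star)^p .$$

For $L=\infty$, the number $c$ is the larger root of $z+\rho/z=\kappa$. The left side increases on $[\sqrt\rho,\infty)$, so $r>c^pr_\star$ is equivalent to $\kappa<\rho^{1/p}+\rho^{1-1/p}$. Whenever $r>r_\star$, this holds for all small enough $p$.

**A ball around the origin is free of spurious solutions.** Take $p=1$, $L=\infty$, and $r>(\kappa-1)r_\star$. The ball
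$$\tfrac12\big(\|A\|_F^2+\|B\|_F^2\big)<\|X_\star\|_*+(r/c-r_\star)\,\sigma_{r_\star}(X_\star)$$
contains every balanced factorization of $X_\star$ and no spurious SOSP with product in $\mathcal N$. If the nonzero singular values of $X_\star$ are equal, then $\|X_\square\|_*\ge(\rho/c)\|X_\star\|_*$. The factor $\rho/c$ grows from $1$ to $\kappa/2$ as $r$ grows from $(\kappa-1)r_\star$ to $\kappa^2r_\star/4$.

**Relation to prior work.** With $L=\infty$, the hypotheses are those of Kim et al., and part 1 enlarges their special regime from $\kappa<2$ to $\kappa<2\sqrt{r/r_\star}$. With $L=\beta$, part 1 is the threshold of Ouyang et al. We regard part 1 as a one-point version of their result and that of McRae and Zhang. Our contribution is part 2.

#### 3.1.1 Proof outline of Theorem 1

Stationarity aligns $X_\square$ with its gradient and bounds the normal part of that gradient by $\lambda+\beta\sigma$. This step is due to Kim et al., following Ha et al. (2020). The doubly stochastic trace inequality of Ouyang et al. (2025, Lemma 2.3) then turns (RSC$_L$) into a matching between the singular values of $X_\square$ and $X_\star$.

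Ouyang et al. use such a matching to decide whether a spurious point can exist. We use it to bound how far the singular values of $X_\star$ can exceed their partners. Concavity then shows that the worst case is the one in which $X_\square$ misses every direction of $X_\star$.

### 3.2 Extension to fine-tuning multiple matrices

Let $f$ depend on a tuple $\mathbf X=(X^{(l)})_l$, with weight decay on every factor. Let $\mathbf X_\star$ be a global minimizer of the nuclear-norm regularized loss whose blocks have ranks between $1$ and $r$.

**Corollary 2.** *Let $\mathbf X_\square$ be the product at an SOSP. Suppose the $l$th diagonal block of the Hessian at $\mathbf X_\square$ satisfies (RSM) with constant $\beta^{(l)}$, and*
$$\langle\nabla_lf(\mathbf X_\square)-\nabla_lf(\mathbf X_\star),X_\square^{(l)}-X_\star^{(l)}\rangle\ge\alpha^{(l)}\|X_\square^{(l)}-X_\star^{(l)}\|_F^2.$$
*Then $X^{(l)}_\square$ and $X^{(l)}_\star$ satisfy the conclusions of Theorem 1 with constants $\alpha^{(l)}$, $\beta^{(l)}$, and $L=\infty$.*

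### 3.3 The bounds cannot be improved

**Theorem 2.** *Let $\lambda\ge0$, $0<\alpha<\beta\le L<\infty$, and $r_\star\le r<\omega^2r_\star$. Suppose that $L=\beta$ or $r_\star\ge1+2(L-\alpha)/(\beta-\alpha)$. Consider quadratic losses with Hessian eigenvalues in $[\alpha,L]$ that satisfy (RSM) with $D=\infty$.*

1. *One such loss has a spurious SOSP for which all nonzero singular values of $X_\star$ equal $1$ and all those of $X_\square$ equal $1/c$. Thus (1) and (2) are equalities, for every $\varphi$ at once. Arbitrarily close instances have a spurious local minimum arbitrarily close to this SOSP.*
2. *If $r-1<\omega^2(r_\star-1)$, then for every $p>1$ one such loss has a spurious local minimum with $S_p(X_\square)<S_p(X_\star)$.*

By part 1, the condition $r>c^pr_\star$ in Corollary 1 is necessary for these classes. The examples also satisfy (RSC). Letting $L$ and $r_\star$ grow with $\rho<\kappa^2/4$ fixed therefore shows that the constant $c$ is optimal for $L=\infty$ too.

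Part 2 explains the restriction to $p\le1$. In particular, loudness cannot be measured by the Frobenius norm. For $p=2$, this can already be read off from Example 2 of McRae and Zhang (2026).

### 3.4 LoRA training can fail silently below the threshold, but annealed training won't fail above it

Kim et al. argue heuristically that zero initialization and weight decay steer training away from spurious minima. We now give rigorous statements on both sides of the threshold.

Fix $\eta_0>\dots>\eta_K>0$. An *annealed run* consists of stages with weight decay $\lambda+\eta_0,\dots,\lambda+\eta_K$, followed by a final stage with weight decay $\lambda$. Each stage starts from the previous output. It returns any SOSP of its own objective that has product in $\mathcal N$ and objective value no larger than at its starting point. Like Kim et al., we thus model training as reaching exact SOSPs, and we make no claim about running time.

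**Theorem 3.** *Let $\lambda\ge0$ and $r_\star\le r<(\kappa-1)r_\star-9$. There is an $\alpha$-strongly convex quadratic loss satisfying (RSM) with $D=\infty$, and a spurious local minimum $X_\square$, with the following properties.*

1. *$S_p(X_\square)<S_p(X_\star)$ for all $p\ge1$.*
2. *For almost every $A_0$ and all sufficiently small $\varepsilon>0$, gradient flow on $g_\lambda$ from $(\varepsilon A_0,0)$ satisfies $A(t)B(t)^\top\to X_\square$.*
3. *For every schedule and every initialization with $B=0$, some annealed run ends at $X_\square$.*

For the positive result, we use the function-value form of restricted strong convexity: for all $X\in\mathcal N$,
$$\langle\nabla f(X_\star),\Delta\rangle+\tfrac\alpha2\|\Delta\|_F^2\ \le\ f(X)-f(X_\star)\ \le\ \langle\nabla f(X),\Delta\rangle-\tfrac\alpha2\|\Delta\|_F^2.\tag{3}$$
It implies (RSC), and the loss in Theorem 3 satisfies it.

**Theorem 4.** *Assume (3), (RSM), and $r>\max\{1,\kappa-1\}\,r_\star$. Put*
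$$\gamma=\frac\kappa{\rho+1}<1,\qquad e_0=\frac{\rho(\rho+1)}{(\rho-1)^2},\qquad q=1-\frac{1-\gamma}7.$$
*Given any initialization $(A_0,B_0)$, choose $\eta_0>0$ with $g_{\lambda+\eta_0}(A_0,B_0)\le r_\star\eta_0^2/(2\alpha)$. Let $\eta_k=q^k\eta_0$, and choose $K$ with*
$$\eta_K<\frac{\alpha\,\sigma_{r_\star}(X_\star)}\kappa\sqrt{\frac{\rho-1}{6e_0}} .$$
*Then every annealed run ends with $AB^\top=X_\star$.*

Every sufficiently large $\eta_0$ is admissible, because $g_{\lambda+\eta_0}(A_0,B_0)$ is affine in $\eta_0$. By Theorem 3, the rank requirement is optimal up to an additive $9$.

## 4. Conclusion

We have determined how large a spurious LoRA solution must be relative to the global minimizer. High rank and large magnitude are the two ends of one sharp spectral inequality. Large magnitude is guaranteed above rank $(\kappa-1)r_\star$, and slightly below that rank, standard training can fail without this warning sign. Our results do not settle whether training with constant weight decay succeeds under these assumptions whenever $r>(\kappa-1)r_\star$.

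## Appendix A. Omitted proofs

### A.1 Proof of Theorem 1 and Corollary 2

We first prove the stationarity bound of Kim et al., including the unbalanced case of zero weight decay.

**Lemma 1.** *Assume (RSM). Let $(A,B)$ be an SOSP of $g_{\lambda'}$ with $\lambda'\ge0$ and $X=AB^\top\in\mathcal N$. Put $\sigma=\sigma_r(X)$. Then*
$$G(X)=\lambda'U_XV_X^\top+(\lambda'+\beta\sigma)Z$$
*for some $Z$ normal to $X$ with $\|Z\|_2\le1$. If $\lambda'>0$, then also $\|A\|_F^2+\|B\|_F^2=2\|X\|_*$.*

*Proof.* Write $G=G(X)$. Stationarity reads $GB=\lambda'A$ and $G^\top A=\lambda'B$. If $\lambda'>0$, this gives $A^\top A=B^\top B$. Hence $AA^\top=(XX^\top)^{1/2}$ and $BB^\top=(X^\top X)^{1/2}$, which proves the last claim.

For every $\lambda'\ge0$, the identities $GX^\top=\lambda'AA^\top$ and $G^\top X=\lambda'BB^\top$ now give $GV_X=\lambda'U_X$ and $G^\top U_X=\lambda'V_X$. So $G=\lambda'U_XV_X^\top+S$ with $S$ normal to $X$.

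It remains to show $\|S\|_2\le\lambda'+\beta\sigma$. Assume $S\neq0$, and let $(u,v)$ be a top singular pair of $S$. For any direction $(\dot A,\dot B)$, with $E=\dot AB^\top+A\dot B^\top$, the second-order condition is
$$2\langle G,\dot A\dot B^\top\rangle\le\nabla^2f(X)[E,E]+\lambda'\big(\|\dot A\|_F^2+\|\dot B\|_F^2\big).$$

- *Case $\sigma>0$.* Let $(a,b)$ be the $r$th singular pair of $X$, and take $\dot A=ua^\top A$ and $\dot B=vb^\top B$. Then $\dot A\dot B^\top=\sigma uv^\top$ and $E=ua^\top X+Xbv^\top=\sigma(ub^\top+av^\top)$. By (RSM), $2\sigma\|S\|_2\le2\beta\sigma^2+2\lambda'\sigma$.
- *Case $\sigma=0$, $\lambda'>0$.* The factors share a unit kernel vector $z$. Taking $\dot A=uz^\top$ and $\dot B=vz^\top$ gives $\|S\|_2\le\lambda'$.
- *Case $\sigma=0$, $\lambda'=0$.* One factor, say $B$, has a unit kernel vector $z$. Take $\dot A=tuz^\top$ and $\dot B=vz^\top$. Then $E$ does not depend on $t$, and letting $t\to\infty$ contradicts $S\ne0$. ∎

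*Proof of Theorem 1.* Write $X=X_\square$, $\sigma=\sigma_r(X)$, $H=\mathcal PG(X)$, and $H_\star=\mathcal PG(X_\star)$. Thus $\Gamma=H_\star-H$.

The projection $\mathcal P$ fixes $U_XV_X^\top$ and $U_{X_\star}V_{X_\star}^\top$. It preserves normality to $X$ and to $X_\star$, and it does not increase the spectral norm. So $H$ has the form given in Lemma 1, and $H_\star\in\lambda\partial\|X_\star\|_*$.

**Step 1: a criterion for optimality.** Suppose $H\in\lambda\partial\|X\|_*$. Monotonicity of the subdifferential gives $\langle\Gamma,\Delta\rangle\le0$, while (RSC$_L$) gives $(1+\alpha/L)\langle\Gamma,\Delta\rangle\ge\alpha\|\Delta\|_F^2$. Hence $X=X_\star$. This applies in each of three cases:

- $X$ minimizes $F_\lambda$;
- $\sigma=0$;
- the column and row spaces of $X$ contain those of $X_\star$, since then $\mathcal PZ=0$.

From now on assume $X\neq X_\star$, so that none of these cases occurs. In particular, $X$ is spurious and has rank $r$.

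**Step 2: matching singular values.** Pad all matrices with zeros to make them square. There are orthonormal bases $(a_j),(b_j),(u_i),(v_i)$ such that
$$X=\sum_jx_ja_jb_j^\top,\quad H=\sum_jh_ja_jb_j^\top,\quad X_\star=\sum_is_iu_iv_i^\top,\quad H_\star=\sum_ih_i^\star u_iv_i^\top,$$
where $x_j=\sigma_j(X)$ and $s_i=\sigma_i(X_\star)$. Here $h_j=\lambda$ for $j\le r$ and $0\le h_j\le\lambda+\beta\sigma$ for $j>r$. Likewise, $h_i^\star=\lambda$ for $i\le r_\star$ and $0\le h^\star_i\le\lambda$ for $i>r_\star$.

Condition (RSC$_L$) states that
$$\big\langle(X+H/\alpha)-(X_\star+H_\star/\alpha),\ (X+H/L)-(X_\star+H_\star/L)\big\rangle\le0.$$
In the expansion, each product $\langle u_i,a_j\rangle\langle v_i,b_j\rangle$ has a nonpositive coefficient. Each is also at most
$$T_{ij}=\tfrac12\big(\langle u_i,a_j\rangle^2+\langle v_i,b_j\rangle^2\big).$$
Since $T$ is doubly stochastic, we obtain
$$\sum_{i,j}T_{ij}q_{ij}\le0,\qquad q_{ij}=\Big(x_j-s_i+\frac{h_j-h_i^\star}\alpha\Big)\Big(x_j-s_i+\frac{h_j-h_i^\star}L\Big).\tag{4}$$

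Put $\theta=\beta/L+\omega$, and write $t_+=\max(t,0)$. We claim that
$$q_{ij}\ge\begin{cases}(x_j-s_i)^2&i\le r_\star,\ j\le r,\\ \sigma^2&i>r_\star,\ j\le r,\\ (s_i-\theta\sigma)_+^2-\omega^2\sigma^2&i\le r_\star,\ j>r,\\0&i>r_\star,\ j>r.\end{cases}$$
Only the third case needs an argument. With $\tau=(h_j-\lambda)/\beta\le\sigma$, we have
$$q_{ij}=(s_i-\beta\tau/\alpha)(s_i-\beta\tau/L)=(s_i-\theta\tau)^2-\omega^2\tau^2.$$
For $\tau<0$, the first expression is at least $s_i^2$. For $0\le\tau\le\sigma$, the second expression gives the claim.

Say that a permutation $\pi$ *misses* an index $i\le r_\star$ if $\pi(i)>r$, and let $k$ be the number of missed indices. Set $d_i=(s_i-\theta\sigma)_+$ for missed $i$, and $d_i=|s_i-x_{\pi(i)}|$ for the other $i\le r_\star$. Exactly $r-r_\star+k$ indices $j\le r$ are matched to some $i>r_\star$. Therefore
$$\sum_iq_{i\pi(i)}\ge\sum_{i\le r_\star}d_i^2+(r-r_\star+k-k\omega^2)\sigma^2.$$
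This is nonnegative when $k=0$.

By Birkhoff's theorem, $T$ is a convex combination of permutation matrices with positive weights. If all of them had $k=0$, then $T_{ij}=0$ for $i\le r_\star$ and $j>r$, which is the third case of Step 1. So by (4), some permutation with $k\ge1$ has $\sum_iq_{i\pi(i)}\le0$. Since $r-r_\star+k\ge k\rho$, it satisfies
$$\sum_{i\le r_\star}d_i^2\le k(\omega^2-\rho)\sigma^2.\tag{5}$$

**Step 3: conclusions.** Inequality (5) forces $\rho\le\omega^2$, which proves part 1. It also shows that some missed index has $d_i\le\sigma\sqrt{\omega^2-\rho}$. For this index $s_i\le c\sigma$, which proves (1).

For (2), note that $\theta\ge\omega\ge\sqrt\rho\ge1$. If $i$ is missed, then $\varphi(s_i)\le\varphi(\theta\sigma+d_i)$. If $i\le r_\star$ is matched to $j\le r$, then $x_j\ge\sigma$, so monotonicity and concavity give
$$\varphi(s_i)-\varphi(x_j)\le\varphi(x_j+d_i)-\varphi(x_j)\le\varphi(\sigma+d_i)-\varphi(\sigma)\le\varphi(\theta\sigma+d_i)-\varphi(\sigma).$$
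Each of the remaining $r-r_\star+k$ indices $j\le r$ has $\varphi(x_j)\ge\varphi(\sigma)$. Summing these bounds yields
$$\sum_j\varphi(x_j)-\sum_i\varphi(s_i)\ge r\varphi(\sigma)-\sum_{i\le r_\star}\varphi(\theta\sigma+d_i).$$
By (5), Cauchy–Schwarz, and $k\le r_\star$, the mean of the $d_i$ is at most $\sigma\sqrt{\omega^2-\rho}$. Jensen's inequality bounds the last sum by $r_\star\varphi(c\sigma)$. ∎

*Proof of Corollary 2.* An SOSP remains an SOSP when all other blocks are frozen, so Lemma 1 applies to $-\nabla_lf(\mathbf X_\square)$. Also, $-\nabla_lf(\mathbf X_\star)\in\lambda\partial\|X_\star^{(l)}\|_*$. The proof of Theorem 1 uses only these two facts and the convexity inequality for the given pair of points. ∎

### A.2 A family of examples

We use the two-block layout of R. Y. Zhang (2021) and McRae and Zhang (2026), with a tunable coupling between the blocks. Split $(r+r_\star)\times(r+r_\star)$ matrices into blocks of sizes $r$ and $r_\star$. For $w,M>0$ and $\beta>\alpha$, set $X_\star=0\oplus I_{r_\star}$, $W=I_r\oplus wI_{r_\star}$, and
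$$f(X)=\frac\alpha2\|\Delta\|_F^2+\frac{\beta-\alpha}2\big(\|X_{12}\|_F^2+\|X_{21}\|_F^2\big)+\frac M2\langle W,\Delta\rangle^2-\lambda\operatorname{tr}X+\text{const},$$
with the constant chosen so that $f\ge0$. The Hessian has eigenvalues among $\alpha$, $\beta$, and $\alpha+M\|W\|_F^2$. Since $G(X_\star)=\lambda I\in\lambda\partial\|X_\star\|_*$, the matrix $X_\star$ is the unique minimizer of $F_\lambda$.

If $\operatorname{rank}E\le2$, then $\|E_{ii}\|_*\le\sqrt2\|E_{ii}\|_F$. Hence
$$\langle W,E\rangle^2\le\min\{\|W\|_F^2,\,2(1+w^2)\}\big(\|E_{11}\|_F^2+\|E_{22}\|_F^2\big).$$
So (RSM) holds with $D=\infty$ provided that
$$M\min\{\|W\|_F^2,\,2(1+w^2)\}\le\beta-\alpha.\tag{6}$$

**Lemma 2.** *Let $\hat X=\Sigma\oplus0$ with $\Sigma$ diagonal and positive definite, and let $\lambda'\ge 0$. Suppose $G(\hat X)=\lambda'I\oplus bI$ with $0\le b<\lambda'+\beta\sigma_r(\hat X)$. Then $\hat X$ is a strict local minimizer of $F_{\lambda'}$ among matrices of rank at most $r$. Its balanced factorizations are local minimizers of $g_{\lambda'}$.*

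*Proof.* Write $b=\lambda'\tau+e$ with $\tau\in[0,1]$ and $0\le e<\beta\sigma_r(\hat X)$. We have $\|X\|_*\ge\operatorname{tr}X_{11}+\tau\operatorname{tr}X_{22}$, with equality at $\hat X$. With $E=X-\hat X$, expanding $f$ gives
$$F_{\lambda'}(X)-F_{\lambda'}(\hat X)\ge-e\operatorname{tr}E_{22}+\tfrac\alpha2\|E_{11}\|_F^2+\tfrac\beta2\big(\|E_{12}\|_F^2+\|E_{21}\|_F^2\big).$$
If $X$ is near $\hat X$ and has rank at most $r$, then $E_{22}=E_{21}X_{11}^{-1}E_{12}$. Consequently,
$$\operatorname{tr}E_{22}\le\frac{\|E_{12}\|_F^2+\|E_{21}\|_F^2}{2\sigma_r(X_{11})}.$$
Since $e<\beta\sigma_r(X_{11})$ near $\hat X$, the difference is positive unless $E=0$. The last claim follows because $g_{\lambda'}(A,B)\ge F_{\lambda'}(AB^\top)$, with equality for balanced factors. ∎

For $0\le\eta\le Mwr_\star$, let
$$X_\eta=x_\eta I_r\oplus0,\qquad x_\eta=\frac{Mwr_\star-\eta}{\alpha+Mr}.$$
Then $M\langle W,X_\star-X_\eta\rangle=\eta+\alpha x_\eta$, and so
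$$G(X_\eta)=(\lambda+\eta)I_r\oplus\big(\lambda+\alpha+w(\eta+\alpha x_\eta)\big)I_{r_\star}.$$
For $\eta<Mwr_\star$, Lemma 2 therefore applies with $\lambda'=\lambda+\eta$ whenever
$$\psi(\eta):=\alpha+w(\eta+\alpha x_\eta)-\eta-\beta x_\eta<0.$$
The function $\psi$ is affine. Moreover,
$$\psi(0)<0\iff(\kappa-w)x_0>1\iff r+\alpha/M<w(\kappa-w)r_\star,\tag{7}$$
and the same equivalences hold with equalities throughout.

### A.3 Proof of Theorem 2

**Part 1.** Take $M=(L-\alpha)/\|W\|_F^2$, so the Hessian eigenvalues lie in $[\alpha,L]$. Condition (6) is immediate if $L=\beta$. Otherwise it follows from $\|W\|_F^2\ge r_\star(1+w^2)$ and the lower bound on $r_\star$.

For this $M$, condition (7) becomes $w^2-2\omega w+\rho<0$. This holds on a nonempty open interval with left endpoint $w=\omega-\sqrt{\omega^2-\rho}=\kappa-c$. Inside the interval, $X_0$ is a spurious local minimum by Lemma 2. At the endpoint it is an SOSP by continuity, and equality in (7) gives $x_0=1/c$.

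**Part 2.** Use the same formula for $f$, with blocks of sizes $r$ and $r_\star-1$, and with
$$W=\operatorname{diag}(-\epsilon,1,\dots,1)\oplus wI,\qquad X_\star=\operatorname{diag}(t,0,\dots,0)\oplus I,\qquad M=\frac{L-\alpha}{\|W\|_F^2}.$$
Choose $\epsilon\in(0,1)$ so that $\tilde r=r-1+\epsilon^2<\omega^2(r_\star-1)$. The verification of (RSM) and the proof of Lemma 2 are unchanged, now with $\|W\|_F^2\ge(r_\star-1)(1+w^2)$. Let
$$X_\square=\operatorname{diag}(t-\epsilon x,x,\dots,x)\oplus0,\qquad x=\frac{Mw(r_\star-1)}{\alpha+M\tilde r}.$$
Since $\Delta_{11}=xW_{11}$, we get $G(X_\square)=\lambda I\oplus(\lambda+\alpha+w\alpha x)I$.

The calculation of part 1, with $(\tilde r,r_\star-1)$ in place of $(r,r_\star)$, provides $w$ with $(\kappa-w)x>1$. Neither $w$ nor $x$ depends on $t$. For large $t$ we have $\sigma_r(X_\square)=x$, so Lemma 2 applies. Finally, for $p>1$,
$$S_p(X_\square)-S_p(X_\star)=(t-\epsilon x)^p-t^p+O(1)\to-\infty\qquad(t\to\infty).\qquad∎$$

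### A.4 Proof of Theorem 3

Let $N=(\kappa-1)r_\star$. Then $N>r+9\ge10$ and $\kappa>2$. In the family of Section A.2, take
$$w=1-\frac5N\in\Big(\frac12,1\Big),\qquad M=\frac{\beta-\alpha}{2(1+w^2)}.$$
Condition (6) holds. Also $\alpha/M<4$, so $r+\alpha/M<N-5=wN<w(\kappa-w)r_\star$, and hence $\psi(0)<0$. At the other endpoint $\xi=Mwr_\star$,
$$\psi(\xi)=\alpha\Big(1-\frac{5w}{2(1+w^2)}\Big)<0.$$
Thus $\psi<0$ on $[0,\xi]$, and $X_\square=X_0$ is a spurious local minimum. Furthermore, $G(0)=(\lambda+\xi)I_r\oplus(\lambda+\xi')I_{r_\star}$, where $0<\xi'=\alpha+w\xi<\xi$.

**Part 1.** We have $x_0<1/\rho\le1$, so $S_p(X_\square)\le rx_0<r_\star=S_p(X_\star)$.

**Part 3.** Let the stage with weight decay $\lambda+\eta$ return $(0,0)$ if $\eta\ge\xi$, and a balanced factorization of $X_\eta$ otherwise. The former is a global minimizer, because $f$ is convex and $\|G(0)\|_2\le\lambda+\eta$. The latter is a local minimizer by Lemma 2.

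Each output minimizes $F_{\lambda+\eta}$ on the ray $\{xI_r\oplus0:x\ge0\}$. This ray contains the initial product and all earlier outputs, so no stage increases its objective.

**Part 2.** With $z=(A,B)$, the flow $\dot A=GB-\lambda A$, $\dot B=G^\top A-\lambda B$ has the form $\dot z=Jz+R(z)$. The map $R$ is homogeneous and cubic, and
$$\langle R(z),z\rangle=-2\nabla^2f[AB^\top,AB^\top]\le0.$$
The symmetric operator $J$ has largest eigenvalue $\xi$, and all its other eigenvalues are at most $\xi'$. Its top eigenspace is
$$\mathcal V=\Big\{A=B=\begin{pmatrix}Y\\0\end{pmatrix}:Y\in\mathbb R^{r\times r}\Big\}.$$

*The flow on $\mathcal V$.* This subspace is invariant, and on it $\dot Y=\big((\xi-M\|Y\|_F^2)I-\alpha YY^\top\big)Y$. The singular vectors of $Y$ stay fixed. Its squared singular values obey
$$\dot y_j=-2y_j\Big(\alpha(y_j-x_0)+M\sum_k(y_k-x_0)\Big).$$
The function $\sum_j(y_j-x_0\log y_j)$ has compact sublevel sets in the open positive orthant, and its time derivative is at most $-2\alpha\sum_j(y_j-x_0)^2$. So from any invertible $Y$, the flow converges to a balanced factorization $\bar z$ of $X_\square$.

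*The basin of attraction.* We use three standard consequences of the Łojasiewicz inequality for real-analytic functions (see Absil and Kurdyka, 2006):

- local minimizers are Lyapunov stable under gradient flow;
- bounded trajectories converge to critical points;
- all critical points near a given critical point have the same value.

Hence a trajectory starting near $\bar z$ converges to a nearby point with value $g_\lambda(\bar z)=F_\lambda(X_\square)$. By the strictness in Lemma 2, its product is $X_\square$. By continuity of the flow, the set $\Omega$ of initial points whose products converge to $X_\square$ contains a neighborhood of every point of $\mathcal V$ with $Y$ invertible.

*Leaving the origin.* Let $\Pi$ be the orthogonal projection onto $\mathcal V$, let $\Pi^\perp=I-\Pi$, and put $z_0=(A_0,0)$. For almost every $A_0$, the point $\Pi z_0$ has invertible $Y$. Since $\mathcal V$ is invariant, $\Pi^\perp R$ vanishes on it. Thus $\|R(z)\|\le C\|z\|^3$ and $\|\Pi^\perp R(z)\|\le C\|z\|^2\|\Pi^\perp z\|$ for some constant $C$.

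Start from $\varepsilon z_0$. Then $\|z(t)\|\le\varepsilon\|z_0\|e^{\xi t}$. For fixed $\delta>0$ and $\varepsilon<\delta$, let $T=\xi^{-1}\log(\delta/\varepsilon)$. Duhamel's formula and Grönwall's inequality give
$$\|\Pi z(T)-\delta\Pi z_0\|\le C'\delta^3,\qquad\|\Pi^\perp z(T)\|\le\delta\|z_0\|\,e^{-(\xi-\xi')T+C'\delta^2},$$
where $C'$ is independent of $\varepsilon$ and $\delta$.

Choose $\delta$ so small that $Y$ is invertible throughout the closed ball in $\mathcal V$ with center $\delta\Pi z_0$ and radius $C'\delta^3$. This compact ball lies in the interior of $\Omega$. Its distance from $z(T)$ tends to $0$ as $\varepsilon\to0$, so $z(T)\in\Omega$ for all small $\varepsilon$. ∎

### A.5 Proof of Theorem 4

For $X\in\mathcal N$, write
$$\delta=\|\Delta\|_F,\qquad\nu=\|X_\star\|_*-\|X\|_*,\qquad\mathcal E_\eta(X)=F_{\lambda+\eta}(X)-F_{\lambda+\eta}(X_\star).$$
We have $\nu\le\langle U_{X_\star}V_{X_\star}^\top,X_\star-X\rangle\le\sqrt{r_\star}\,\delta$. The first inequality of (3) and the optimality of $X_\star$ give
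$$\mathcal E_\eta(X)\ge\tfrac\alpha2\delta^2-\eta\nu.\tag{8}$$
Put $C_0=r_\star e_0/(2\alpha)$. The key step is that a whole interval of loss values contains no SOSP.

**Lemma 3.** *Let $\eta>0$. No SOSP of $g_{\lambda+\eta}$ with product $X\in\mathcal N$ satisfies $\gamma C_0\eta^2<\mathcal E_\eta(X)\le C_0\eta^2$.*

*Proof.* Suppose one does. Take $\sigma$ and $Z$ from Lemma 1, and put $\mu=\langle Z,X_\star\rangle$ and $\ell=\eta/\alpha$. Since $U_XV_X^\top+Z\in\partial\|X\|_*$, we have
$$\langle G(X),X_\star-X\rangle\le(\lambda+\eta)\nu+\beta\sigma\mu.$$
The second inequality of (3) therefore gives $\mathcal E_\eta(X)\le\beta\sigma\mu-\alpha\delta^2/2$, and so $2\kappa\sigma\mu>\delta^2+\gamma r_\star\ell^2e_0$. Dividing by $\gamma<1$ yields the first inequality below, and (8) yields the second:
$$\delta^2-2(\rho+1)\sigma\mu<-r_\star\ell^2e_0,\qquad\delta^2-2\ell\nu\le r_\star\ell^2e_0.\tag{9}$$

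Set $k=\rho+1$, $x=\sigma/\ell$, $y=(\rho-1)x$, and
$$v=\frac{(\rho-1)(y-1)}{2k(y+1)}.$$
Then $\frac12\pm v\ge1/k$. Add the inequalities in (9) with weights $\frac12-v$ and $\frac12+v$, respectively. Apply Lemma 4 of Appendix B with $t=(\frac12+v)\ell$ and $t'=(\frac12-v)k\sigma\ge\sigma$. After division by $r_\star\ell^2$, this gives
$$Q:=\rho x^2+(1+2v)\rho x-\big(\tfrac12+v+(\tfrac12-v)kx\big)^2-2ve_0<0.$$

On the other hand, expanding in powers of $v$ gives
$$(\rho-1)^2Q=-\tfrac14(\rho-1)^2(y-1)^2+v(y-1)\big[2\rho(\rho-1)+k^2(y+1)\big]-v^2(ky-\rho+1)^2.$$
The middle term is at least $\frac12k(\rho-1)(y-1)^2$. Since $|ky-\rho+1|\le k(y+1)$, the last term is at least $-\frac14(\rho-1)^2(y-1)^2$. Hence $(\rho-1)^2Q\ge(\rho-1)(y-1)^2\ge0$, a contradiction. ∎

*Proof of Theorem 4.* We show by induction that stage $k$ starts with objective value at most $F_{\lambda+\eta_k}(X_\star)+C_0\eta_k^2$. For $k=0$, this follows from the choice of $\eta_0$, because $f\ge0$ and $e_0\ge1$.

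Suppose the claim holds at stage $k$, and let $X_k$ be the product of its output. Then $\mathcal E_{\eta_k}(X_k)\le C_0\eta_k^2$, and Lemma 3 improves this to $\mathcal E_{\eta_k}(X_k)\le\gamma C_0\eta_k^2$. From (8) and $\nu\le\sqrt{r_\star}\delta$, we get
$$\delta\le\big(1+\sqrt{1+e_0}\big)\frac{\sqrt{r_\star}\,\eta_k}\alpha\le\frac{5e_0\sqrt{r_\star}\,\eta_k}{2\alpha},\qquad\text{hence}\qquad\eta_k\nu\le5C_0\eta_k^2.$$
Therefore, for every $q'\in[0,1]$,
$$\mathcal E_{q'\eta_k}(X_k)=\mathcal E_{\eta_k}(X_k)+(1-q')\eta_k\nu\le\big(\gamma+5(1-q')\big)C_0\eta_k^2.\tag{10}$$
By Lemma 1 the output is balanced, so $g_{\lambda'}$ equals $F_{\lambda'}(X_k)$ there for every $\lambda'$. Since $\gamma+5(1-q)=1-2(1-q)\le q^2$, taking $q'=q$ completes the induction.

Now take $k=K$ and $q'=0$ in (10). The product $X$ returned by the final stage satisfies
$$\mathcal E_0(X)\le6C_0\eta_K^2<\frac{\alpha(r-r_\star)\,\sigma_{r_\star}(X_\star)^2}{2\kappa^2}.$$
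If $X\ne X_\star$, then Theorem 1 with $L=\infty$ gives $\sigma_r(X)\ge\sigma_{r_\star}(X_\star)/\kappa$. By (8) and the Eckart–Young theorem,
$$\mathcal E_0(X)\ge\tfrac\alpha2\delta^2\ge\tfrac\alpha2(r-r_\star)\sigma_r(X)^2,$$
which contradicts the previous display. ∎

## Appendix B. A matrix lemma

**Lemma 4.** *Let $\operatorname{rank}X\le r$ and $\sigma=\sigma_r(X)$. Let $Z$ be normal to $X$ with $\|Z\|_2\le1$. For all $t\ge0$ and $t'\ge\sigma$,*
$$\|X-X_\star\|_F^2-2t\big(\|X_\star\|_*-\|X\|_*\big)-2t'\langle Z,X_\star\rangle\ \ge\ r(\sigma^2+2t\sigma)-r_\star(t+t')^2.$$

*Proof.* Let $x_i=\sigma_i(X)$, $s_i=\sigma_i(X_\star)$, and $y_i=\max(x_i,t')$. Normality gives $\sigma_i(X+t'Z)\le y_i$. By von Neumann's trace inequality, $\langle X+t'Z,X_\star\rangle\le\sum_{i\le r_\star}y_is_i$. The left side is therefore at least
$$\sum_{i\le r}(x_i^2+2tx_i)+\sum_{i\le r_\star}\big(s_i^2-2s_i(t+y_i)\big)\ \ge\ \sum_{i\le r}(x_i^2+2tx_i)-\sum_{i\le r_\star}(t+y_i)^2.$$

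Each index $r_\star<i\le r$ contributes at least $\sigma^2+2t\sigma$. Each index $i\le r_\star$ contributes at least $\sigma^2+2t\sigma-(t+t')^2$. Indeed, if $x_i\le t'$, this follows from $x_i\ge\sigma$. If $x_i>t'$, the contribution equals $-t^2$, and the bound follows from $t'\ge\sigma$. Summing over $i$ proves the lemma. ∎
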